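# A short derivation of higher order parametric level statistics in the Gaussian unitary ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** The determinant formula of Kanzieper and Freilikher for multipoint parametric level correlations is proved by elementary means. The formula concerns a large Gaussian unitary matrix subjected to finitely many independent Gaussian unitary perturbations on the scale of the level spacing. The proof needs neither the Itzykson–Zuber integral, nor the Eynard–Mehta theorem, nor asymptotics of Hermite polynomials.

---

The levels of a chaotic quantum system move in a correlated way when an external parameter is varied. At the level of two-point functions, the universality of this motion was found by Szafer, Simons and Altshuler [1]. Kanzieper and Freilikher [2] obtained correlators of every order for broken time-reversal symmetry. They modelled the Hamiltonian and each component of the perturbation by independent matrices from the Gaussian unitary ensemble (GUE), and expressed the large-$N$ correlator as one block determinant. Its entries form what is now called the extended sine kernel.

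Their derivation has three stages. The Itzykson–Zuber integral [3] removes the eigenvectors, the Eynard–Mehta theorem [4] produces a determinant, and Hermite asymptotics give the limit. The same stages recur in other treatments. The first can be carried out with Dyson's Brownian motion and the Karlin–McGregor formula [5,6]. For the second there are free-fermion methods [7], a proof by Nagao and Forrester [8], and shorter proofs by Johansson, by Tracy and Widom, and by Borodin and Rains [9–11]. These last three pass through a Fredholm determinant or the inverse of a block matrix. Katori [12] starts instead from independent particles carrying a determinantal weight, and matches their expansion with that of a Fredholm determinant.

Here each stage is replaced by a short direct argument. The eigenvectors are removed because a self-adjoint nilpotent operator vanishes. The correlator is then recognized, term by term, as a single finite determinant. Its limit is read off from a Gaussian Laplace transform. We obtain the formula of Ref. [2] for any number of densities and of perturbation components, at energies $E=o(\sqrt N)$, and then extend it to the rest of the bulk. Only the matrix model is treated; its relevance to disordered conductors is the physical assumption of Ref. [2].

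The formula is not new, and the arguments have antecedents. Triangularity in the degree is a familiar tool for multivariate Hermite polynomials [13], and Miglioli [14] gives Hilbert-space proofs of the Itzykson–Zuber formula. The independent-particle representation is of the type used in Ref. [12]. Our reading of a determinant as a sum over paths is in the spirit of Lindström, Gessel and Viennot [15]. The last step is the classical heat-kernel Tauberian method; for related treatments of trapped fermions see Ref. [16]. What is offered here is the direct proof of Eq. (6), the one-step identification (9), and the short complete derivation that results.

Let $H_0,\dots,H_d$ be independent $N\times N$ Hermitian matrices with density proportional to $e^{-\operatorname{Tr}H^2}$. Fix nonzero real numbers $X_1,\dots,X_d$ (a vanishing component can simply be omitted), and put
$$
\widetilde H_\sigma=H_0+\sum_{k=1}^{\sigma}\phi_kH_k,\qquad \phi_k=\frac{\pi X_k}{\sqrt N},\qquad \Delta=\frac{\pi}{\sqrt{2N}} .
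$$
We consider a product of $m$ level densities, whose factors $a=1,\dots,m$ we call *probes*. Probe $a$ measures the matrix $\widetilde H_{\sigma_a}$ at energy $E+\Delta u_a$, and any number of probes may share a matrix. The correlator is
$$
k_N(u)=\Delta^m\Big\langle\prod_{a=1}^m\operatorname{Tr}\delta\big(E+\Delta u_a-\widetilde H_{\sigma_a}\big)\Big\rangle' . \tag{1}
$$
The prime omits terms in which two probes of one matrix select the same eigenvalue. These self-correlations, which are also absent from the determinant of Ref. [2], are delta functions $\delta(u_a-u_b)$ times correlators (1) with fewer probes.

Set $C_\sigma=(1+\sum_{k\le\sigma}\phi_k^2)^{1/2}$ and $Y_\sigma=\widetilde H_\sigma/C_\sigma$. After absorbing the sign of $X_\sigma$ into $H_\sigma$, we have
$$
Y_\sigma=q_\sigma Y_{\sigma-1}+\sqrt{1-q_\sigma^2}\,H_\sigma,\qquad q_\sigma=C_{\sigma-1}/C_\sigma\in(0,1), \tag{2}
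$$
so every $Y_\sigma$ is a GUE matrix.

We use two textbook formulas. Let $\gamma(dx)=\pi^{-1/2}e^{-x^2}dx$, and let $h_j$ be the Hermite polynomials, orthonormal for $\gamma$. The determinant $V(x)=\det[h_i(x_j)]_{0\le i,j<N}$ is a multiple of the Vandermonde determinant, so it is homogeneous of degree $n=N(N-1)/2$. The unordered eigenvalues of one GUE matrix have the law [17]
$$
d\mu=\frac1{N!}\,V^2\,d\gamma^N . \tag{3}
$$
Mehler's formula [18] states that, for $0<q<1$,
$$
T_q(x,y):=\sum_{j\ge0}q^jh_j(x)h_j(y)=\frac1{\sqrt{1-q^2}}\exp\frac{2qxy-q^2(x^2+y^2)}{1-q^2}. \tag{4}
$$
Thus $T_q(x,y)\gamma(dy)$ is the law of $qx+\sqrt{1-q^2}\,g$ with $g\sim\gamma$, and integration against it takes $h_j(y)$ to $q^jh_j(x)$.

*The first step* replaces matrices by vectors. A symmetric function $F$ on $\mathbb R^N$ is also a function of a Hermitian matrix, through its eigenvalues. With $H$ drawn from the GUE and $g\sim\gamma^N$, define
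$$
\mathcal AF(Y)=\big\langle F(qY+\sqrt{1-q^2}\,H)\big\rangle,\qquad
\mathcal BF(x)=\frac{\big\langle (VF)(qx+\sqrt{1-q^2}\,g)\big\rangle}{q^n\,V(x)} . \tag{5}
$$
Both are again symmetric functions: the first by unitary invariance, the second as a ratio of antisymmetric functions. We claim that, on the symmetric functions in $L^2(\mu)$,
$$
\mathcal A=\mathcal B . \tag{6}
$$

Take $Y$ from the GUE and $x\sim\gamma^N$, and let $Y'$ and $x'$ denote the arguments inside the averages (5). By Eq. (3),
$$
\int G\,\mathcal AF\,d\mu=\langle G(Y)F(Y')\rangle,\qquad
\int G\,\mathcal BF\,d\mu=\frac{\langle (VG)(x)\,(VF)(x')\rangle}{q^n\,N!}.
$$
The Gaussian pairs $(Y,Y')$ and $(x,x')$ are exchangeable. Hence both operators are bounded, by the Cauchy–Schwarz inequality, and self-adjoint.

Now let $F$ be a homogeneous symmetric polynomial of degree $\ell$. It is a polynomial in the power sums, and therefore homogeneous of degree $\ell$ in the matrix entries. Expanding the first average in (5) at a diagonal $Y$ gives $\mathcal AF=q^\ell F+(\text{lower degree})$. The numerator of $\mathcal BF$ equals $q^{n+\ell}VF+(\text{lower degree})$. It is antisymmetric, hence divisible by $V$, so also $\mathcal BF=q^\ell F+(\text{lower degree})$.

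Therefore $\mathcal A-\mathcal B$ strictly lowers the degree. On the finite-dimensional space of symmetric polynomials of degree at most $\ell$, it is both nilpotent and self-adjoint, so it is zero. Finally, symmetric polynomials are dense: approximate $VF$ by polynomials in $L^2(\gamma^N)$, antisymmetrize, and divide by $V$. This proves Eq. (6).

Let the vectors $\xi^0,\dots,\xi^d\in\mathbb R^N$ obey the recursion (2), with independent $\gamma^N$-distributed vectors in place of $H_0,\dots,H_d$. Their coordinates form $N$ independent scalar Markov chains, labelled $j=0,\dots,N-1$. For bounded symmetric functions $F_\sigma$, the Markov property gives
$$
\Big\langle\prod_{\sigma=0}^d F_\sigma(Y_\sigma)\Big\rangle
=\int F_0\,\mathcal A_1\big(F_1\,\mathcal A_2(\cdots\mathcal A_dF_d)\big)\,d\mu
=\frac{C_d^{\,n}}{N!}\Big\langle V(\xi^0)V(\xi^d)\prod_{\sigma=0}^d F_\sigma(\xi^\sigma)\Big\rangle .
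$$
Here $\mathcal A_\sigma$ has $q=q_\sigma$. The second equality is Eq. (6): the intermediate factors of $V$ cancel, and $q_1\cdots q_d=1/C_d$. By relabelling the chains, all $N!$ terms of $V(\xi^0)$ contribute equally. Expanding $V(\xi^d)$ over permutations $\rho$ of the chain labels, and using $\sum_j\rho(j)=n$, we get
$$
\Big\langle\prod_{\sigma}F_\sigma(Y_\sigma)\Big\rangle
=\sum_{\rho}\operatorname{sgn}\rho\,\Big\langle\prod_{j=0}^{N-1}h_j(\xi_j^0)\,C_d^{\rho(j)}h_{\rho(j)}(\xi_j^d)\;\prod_\sigma F_\sigma(\xi^\sigma)\Big\rangle . \tag{7}
$$

*The second step* evaluates this sum. Give each probe a bounded test function $f_a$, and take
$$
F_\sigma(x)=\sum_{\text{distinct }j_a}\ \prod_{a:\,\sigma_a=\sigma}f_a(x_{j_a}).
$$
The left side of Eq. (7) is then $\int R(y)\prod_af_a(y_a)\gamma(dy_a)$, where $R$ is the correlation function of the matrices $Y_\sigma$ relative to $\gamma^m$. The right side becomes a sum over $\rho$ and over *assignments* of the probes to the chains, in which no chain receives two probes with the same $\sigma_a$. Each term factorizes over the independent chains.

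Write $c_a=C_{\sigma_a}$, and for $0\le i,j<N$ put
$$
P_{ja}=c_a^{-j}h_j(y_a),\qquad Q_{ai}=c_a^{\,i}h_i(y_a),\qquad
L_{ab}=\begin{cases}T_{c_a/c_b}(y_a,y_b),&\sigma_a<\sigma_b,\\0,&\sigma_a\ge\sigma_b.\end{cases}
$$
For $\alpha<\beta$, the pair $(\xi_j^\alpha,\xi_j^\beta)$ has density $T_{C_\alpha/C_\beta}$ relative to $\gamma^2$. So, by Eq. (4), a chain $j$ with no probe contributes $\delta_{j,\rho(j)}$. A chain $j$ carrying the probes $a_1,\dots,a_r$, listed by increasing $\sigma_a$, contributes to $R$ the factor
$$
P_{ja_1}L_{a_1a_2}\cdots L_{a_{r-1}a_r}Q_{a_r,\rho(j)} . \tag{8}
$$
The factors $L$ are the transition densities between successive probes, and $P$ and $Q$ come from integrating out the two ends of the chain. We claim that the sum of all terms is
$$
R=(-1)^m\det\begin{pmatrix}I_N&P\\ Q&L\end{pmatrix}=\det(QP-L). \tag{9}
$$

Expand the first determinant over permutations $\theta$ of the $N$ chain labels and the $m$ probes. We need keep only those $\theta$ for which every step from a probe to a probe increases $\sigma_a$. In particular, every cycle contains a chain label. Starting from the label $j$ and iterating $\theta$, we pass through probes $a_1,\dots,a_r$, possibly none, and reach the next chain label, which we call $\rho(j)$. Assign these probes to chain $j$.

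This is a bijection between the retained permutations and the pairs (assignment, $\rho$). The matrix entries met between $j$ and $\rho(j)$ multiply to (8), or to $\delta_{j,\rho(j)}$ if there are no probes. The permutations $\theta$ and $\rho$ have equally many cycles and act on sets whose sizes differ by $m$, so $\operatorname{sgn}\theta=(-1)^m\operatorname{sgn}\rho$. This proves the first equality in Eq. (9). The second is the Schur complement formula.

To return to the original energies, put $y_a=(E+\Delta u_a)/c_a$ and absorb the Gaussian weight into $\psi_j(y)=\pi^{-1/4}e^{-y^2/2}h_j(y)$. Equation (9) becomes
$$
k_N(u)=\frac{\det[K_{ab}]}{c_1\cdots c_m},\qquad
K_{ab}=\Delta\Big(\sum_{j<N}-\ \mathbf 1_{\sigma_a<\sigma_b}\sum_{j\ge0}\Big)\Big(\frac{c_a}{c_b}\Big)^{j}\psi_j(y_a)\psi_j(y_b). \tag{10}
$$
This is exact for every $N$, and $K_{ab}$ is the known extended Hermite kernel [10].

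*The third step* is the limit $N\to\infty$ with $E=o(\sqrt N)$. We allow the $u_a$ and $X_k$ to vary with $N$, provided they converge and the limits of the $X_k$ are nonzero. Put $t_a=\sum_{k\le\sigma_a}X_k^2$. Since $c_a^2=1+\pi^2t_a/N$,
$$
y_a=E+\Delta\,(u_a+o(1)),\qquad \frac{c_a}{c_b}=e^{-(s_{ab}+o(1))/N},\qquad s_{ab}=\frac{\pi^2}{2}(t_b-t_a). \tag{11}
$$
Take $q=e^{-s_N/N}$ with $s_N\to s>0$, so that $1-q^2\sim2s/N$ and $(1-q)/(1+q)\sim s/(2N)$. With $w=\pi(u_a-u_b)$, Eq. (4) gives
$$
\begin{aligned}
\Delta\sum_{j\ge0}q^j\psi_j(y_a)\psi_j(y_b)
&=\frac{\Delta}{\sqrt{\pi(1-q^2)}}\exp\Big\{-\frac{1-q}{1+q}\,\frac{(y_a+y_b)^2}{4}-\frac{1+q}{1-q}\,\frac{(y_a-y_b)^2}{4}\Big\}\\
&\longrightarrow\ \frac12\sqrt{\frac\pi s}\;e^{-w^2/4s}=\int_0^\infty e^{-s\lambda^2}\cos w\lambda\,d\lambda .
\end{aligned}\tag{12}
$$
This is the limit of the infinite sum in Eq. (10), because $s_{ab}>0$ when $\sigma_a<\sigma_b$.

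The same formula determines the finite sum. We use the continuity theorem for Laplace transforms [19]: if the transforms of positive measures on $[0,\infty)$ converge for every $s>0$ to the finite transform of a measure $\nu$, then their distribution functions converge at every continuity point of that of $\nu$. Consider the positive measures
$$
\nu_N^\pm=\frac\Delta4\sum_{j\ge0}\big(\psi_j(y_a)\pm\psi_j(y_b)\big)^2\,\delta_{j/N}.
$$
Apply Eq. (12) to the pairs $(a,a)$, $(b,b)$ and $(a,b)$. It shows that the transforms of $\nu_N^\pm$ converge to those of the images of $\frac12(1\pm\cos w\lambda)\,d\lambda$, $\lambda\ge0$, under $\lambda\mapsto z=\lambda^2$. These limits have no atoms, so the restrictions to $[0,1)$ converge weakly. Moreover $(c_a/c_b)^{Nz}\to e^{-s_{ab}z}$ uniformly on $[0,1]$, whatever the sign of $s_{ab}$. Hence
$$
\Delta\sum_{j<N}\Big(\frac{c_a}{c_b}\Big)^j\psi_j(y_a)\psi_j(y_b)
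=\int_{[0,1)}\Big(\frac{c_a}{c_b}\Big)^{Nz}d(\nu_N^+-\nu_N^-)(z)
\ \longrightarrow\ \int_0^1e^{-s_{ab}\lambda^2}\cos w\lambda\,d\lambda . \tag{13}
$$

Insert Eqs. (12) and (13) into Eq. (10), where $c_a\to1$. Since arbitrary convergent sequences of parameters were allowed, we have proved the following.

*For fixed $d$, $m$ and $\sigma_1,\dots,\sigma_m\in\{0,\dots,d\}$, and for $E=o(\sqrt N)$, the correlator (1) satisfies*
$$
\lim_{N\to\infty}k_N(u)=\det[M_{ab}]_{a,b=1}^m , \tag{14}
$$
*locally uniformly in $u\in\mathbb R^m$ and in the nonzero parameters $X_k$, where*
$$
M_{ab}=\begin{cases}
\dfrac{\sin\pi(u_a-u_b)}{\pi(u_a-u_b)},&\sigma_a=\sigma_b,\\[3mm]
\displaystyle-\int_1^\infty\cos\{\pi(u_a-u_b)\lambda\}\,\exp\Big\{-\frac{\pi^2\lambda^2}{2}\sum_{k=\sigma_a+1}^{\sigma_b}X_k^2\Big\}\,d\lambda,&\sigma_a<\sigma_b,\\[4mm]
\displaystyle\int_0^1\cos\{\pi(u_a-u_b)\lambda\}\,\exp\Big\{\frac{\pi^2\lambda^2}{2}\sum_{k=\sigma_b+1}^{\sigma_a}X_k^2\Big\}\,d\lambda,&\sigma_a>\sigma_b.
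\end{cases} \tag{15}
$$

Grouping the probes by their matrix, with block index $\alpha=\sigma_a+1$ and energy offsets $\omega_a=\Delta u_a$, turns Eqs. (14) and (15) into the main result of Ref. [2]. Two further cases are immediate.

(i) A scalar perturbation is the case $d=1$, which gives the $2\times2$ block determinant of Ref. [2].

(ii) Suppose $E/\sqrt{2N}\to\epsilon$ with $|\epsilon|<1$. In Eq. (11), $u_a$ is replaced by $u_a-\pi\epsilon t_a$, and the limit (12) acquires the factor $e^{-s\epsilon^2}$. The argument therefore goes through with $z=\lambda^2+\epsilon^2$. The additional factors $e^{-s_{ab}\epsilon^2}$ amount to a diagonal conjugation and cancel in the determinant. Thus Eq. (14) holds with these shifted $u_a$ and with the endpoint $\lambda=1$ replaced by $\sqrt{1-\epsilon^2}$, the sine kernel being read as $\int_0^1\cos w\lambda\,d\lambda$.

To conclude, the parametric correlators of the Gaussian unitary model follow from three standard facts: the eigenvalue law of a single matrix, Mehler's formula and the continuity theorem for Laplace transforms. The argument uses the Gaussian form of the model, and does not address the chains with general potentials covered by Ref. [4].

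---

[1] A. Szafer and B. L. Altshuler, Phys. Rev. Lett. **70**, 587 (1993); B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. **70**, 4063 (1993).

[2] E. Kanzieper and V. Freilikher, *Higher order parametric level statistics in disordered systems*, arXiv preprint (October 1998).

[3] Harish-Chandra, Amer. J. Math. **79**, 87 (1957); C. Itzykson and J.-B. Zuber, J. Math. Phys. **21**, 411 (1980).

[4] B. Eynard and M. L. Mehta, J. Phys. A **31**, 4449 (1998).

[5] F. J. Dyson, J. Math. Phys. **3**, 1191 (1962); S. Karlin and J. McGregor, Pacific J. Math. **9**, 1141 (1959).

[6] M. Katori and H. Tanemura, J. Stat. Phys. **129**, 1233 (2007); arXiv:0705.2460.

[7] H. Spohn, in *Hydrodynamic Behavior and Interacting Particle Systems* (Springer, New York, 1987); M. Prähofer and H. Spohn, J. Stat. Phys. **108**, 1071 (2002).

[8] T. Nagao and P. J. Forrester, Phys. Lett. A **247**, 42 (1998).

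[9] K. Johansson, Commun. Math. Phys. **242**, 277 (2003).

[10] C. A. Tracy and H. Widom, Commun. Math. Phys. **252**, 7 (2004), Secs. II and III; arXiv:math/0309082.

[11] A. Borodin and E. M. Rains, J. Stat. Phys. **121**, 291 (2005); arXiv:math-ph/0409059.

[12] M. Katori, Stochastic Process. Appl. **124**, 3724 (2014); arXiv:1305.4412.

[13] T. H. Baker and P. J. Forrester, Commun. Math. Phys. **188**, 175 (1997).

[14] M. Miglioli, arXiv:2312.16816.

[15] B. Lindström, Bull. London Math. Soc. **5**, 85 (1973); I. Gessel and G. Viennot, Adv. Math. **58**, 300 (1985).

[16] D. S. Dean, P. Le Doussal, S. N. Majumdar, and G. Schehr, arXiv:1505.01543; A. Deleporte and G. Lambert, arXiv:2109.02121.

[17] M. L. Mehta, *Random Matrices* (Academic Press, Boston, 1991).

[18] G. Szegő, *Orthogonal Polynomials* (American Mathematical Society, Providence, 1967).

[19] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, New York, 1971), Sec. XIII.1, Theorem 2a.
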